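# Streaming Submodular Clustering beyond 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

In submodular clustering, we choose a set $U$ of $k$ centers in a metric space to maximize $\sum_{p\in P}\phi(d(U,p))$, where $\phi$ is a non-increasing service function. Recent work identifies the functions $\phi$ for which the offline barrier of $1-1/e$ can be broken. When the candidate centers arrive in a stream, the barrier for submodular objectives is $1/2$ instead. We determine the best one-pass ratio for every $\phi$.

Let $\eta_\phi=\inf_x\phi(3x)/\phi(x)$. If the distances between the points are known, the best ratio is $(1+\eta_\phi)/2$. If only center-to-point distances are revealed, it is $(1+\kappa_\phi)/2$, where $\kappa_\phi\in[\eta_\phi^2,\eta_\phi]$ is given by an explicit formula and both extremes occur. Distances that never enter the objective can therefore change its approximability. We also give a polynomial-time algorithm that stores $O(k\log k)$ centers and beats $1/2$ whenever this is possible.

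## 1 Introduction

A common way to summarize data is to pick a few representatives so that most points lie near one of them. *Submodular clustering* [BHP20, BBE+26] formalizes this task. Given points $P$ and candidate centers $\mathcal U$ in a metric space, and a non-increasing *service function* $\phi:\mathbb R^{\ge0}\to\mathbb R^{\ge0}$, it asks for a set $U\subseteq\mathcal U$ of at most $k$ centers maximizing
$$f(U)=\sum_{p\in P}\phi(d(U,p)).$$
Banihashem, Bateni, Esfandiari, Goudarzi and Hajiaghayi [BBE+26] showed that, unless P = NP, the ratio $1-1/e$ can be improved in polynomial time exactly when $\gamma_\phi:=\inf_{x\ge0}\phi(2x)/\phi(x)$ is positive.

The candidates are often too many to store, and clustering has been a standard application of streaming submodular maximization since [BMKK14]. For general monotone submodular functions, one pass gives $1/2-\epsilon$ [BMKK14], and any constant above $1/2$ requires memory linear in the length of the stream [FNSZ23]. This obstacle is a lack of information, so the offline characterization does not say whether the metric removes it.

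**Question.** *For which service functions can one pass over the candidates beat $1/2$, and what is the best ratio?*

### 1.1 Our contributions

The $n$ candidates arrive in an arbitrary order, and the algorithm may only output centers that it has stored. In the *row model*, an arriving center $u$ reveals its row $(d(u,p))_{p\in P}$, which is all that is needed to evaluate $f$. In the *metric model*, the algorithm also knows the distances within $P$ and between the centers seen so far. We assume that $\phi(x)>0$ for some $x>0$, since the problem is otherwise trivial.

**Theorem 1.** *In either model, a one-pass algorithm that stores $o(n)$ centers for each fixed $k$ can beat $1/2$ by a constant if and only if $\gamma_\phi>0$.*

Let $\eta_\phi:=\inf_{x\ge0}\phi(3x)/\phi(x)$. As in [BBE+26], we read $0/0$ as $1$ in $\gamma_\phi$ and $\eta_\phi$, and we have $\gamma_\phi^2\le\eta_\phi\le\gamma_\phi$. The exact ratio needs a finer parameter. Let $X$ be a random variable with finitely many values, all positive, such that $\mathbb E\phi(X)>0$. Put
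$$a_t=\Pr[\phi(X)>t],\qquad b_t=\Pr[\phi(X+2\min X)>t],$$
and define
$$\kappa(X):=\frac1{\mathbb E\phi(X)}\int_{t\ge0:\,a_t>0}\frac{b_t^2}{a_t}\,dt,\qquad \kappa_\phi:=\inf_X\kappa(X).$$

Call $\alpha$ the *one-pass threshold* if the following two statements hold for every $\epsilon>0$. First, some algorithm has ratio $\alpha-\epsilon$ and stores a number of centers bounded in terms of $k$ and $\epsilon$. Second, for some constant $k$, every randomized algorithm with ratio $\alpha+\epsilon$ stores $\Omega(n)$ centers. Our main result determines this threshold.

**Theorem 2.** *For every $\phi$, the one-pass threshold is $(1+\kappa_\phi)/2$ in the row model and $(1+\eta_\phi)/2$ in the metric model.*

The two thresholds can differ, and the first is not determined by $\eta_\phi$.

**Proposition 3.** *Every $\phi$ satisfies $\eta_\phi^2\le\kappa_\phi\le\eta_\phi$, and both bounds are attained for each value of $\eta_\phi\in(0,1)$. For $\phi(x)=1/(1+x^c)$, where $\eta_\phi=3^{-c}$, we have $\kappa_\phi\le2\cdot15^{-c/2}$. For $c=1$ we have $\kappa_\phi\le107/325<1/3$.*

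For example, $\phi(x)=1/(1+x)$ has threshold exactly $2/3$ in the metric model and a strictly smaller one in the row model. Exponential and Gaussian decay have threshold $1/2$ in both.

The algorithms behind Theorem 2 identify the information-theoretic limit and are not efficient. They store $2^{\mathrm{poly}(k/\epsilon)}$ centers in the metric model and a Ramsey-type number in the row model. We do not determine the best ratio for polynomial memory, but we show that near-linear memory suffices to pass the barrier.

**Theorem 4.** *Suppose $\eta_\phi>0$, and let $\eta=\min\{\eta_\phi,10^{-5}\}$. For every $\epsilon>0$, there is a deterministic polynomial-time one-pass algorithm in the row model that stores $O_{\phi,\epsilon}(k\log 2k)$ centers and has ratio*
$$\frac12+\bigl(1-20\eta^{1/3}\bigr)\frac{\eta^2}{2}-\epsilon .$$

By Theorem 2 and Proposition 3, no row-model guarantee in terms of $\eta_\phi$ can exceed $1/2+\eta_\phi^2/2$. As $\eta_\phi\to0$, the gain in Theorem 4 is therefore optimal, including its leading constant. Theorem 1 follows from Theorems 2 and 4.

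## 2 Related work

**Clustering.** Backurs and Har-Peled [BHP20] give an approximation scheme for submodular clustering in fixed dimension. In general metrics, [BBE+26] prove that greedy has ratio $1-1/e+\Omega(\eta_\phi^2)$. Both results are offline. Our use of zones and of three-step paths follows [BBE+26]. We also borrow the guessing of a point near each optimal center [CGK+19], the bundling of fractional centers [CL12], and the mixing of solutions for two neighboring prices [JV01].

**Submodular optimization.** The ratio $1/2-\epsilon$ is due to [BMKK14], and [KMZ+19] reduce the memory to $O(k/\epsilon)$. To our knowledge, this was the best general one-pass guarantee for submodular clustering. Better ratios are known for random arrival orders [NTM+18]. Huang, Kakimura, Mauras and Yoshida [HKMY20] study the stored-element model that we use, and give branching algorithms whose memory depends only on $k$ and $\epsilon$.

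The tight hardness of $1/2$ is due to Feldman, Norouzi-Fard, Svensson and Zenklusen [FNSZ23]. Our hard instance uses their idea of hiding one optimal set among many look-alikes in each round. We add distance scales, subject to the requirement that the triangle inequality must not reveal later rounds. The potential in Theorem 4 is non-oblivious in the sense of [FW12], and fractional solutions have been maintained in streams before, for example in [FLN+22].

## 3 Preliminaries

**Problem setting.** A discarded center cannot be recovered. Randomized algorithms are judged by their expected value on a fixed stream. The lower bounds allow unlimited computation and unlimited memory for anything other than centers. They use disjoint sets $P$ and $\mathcal U$, while the algorithms need no such assumption. In Theorem 4, service values and arithmetic on them are assumed to be computable in polynomial time.

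**Notation.** Write $f(u,p)=\phi(d(u,p))$ and $f(S,p)=\max_{u\in S}f(u,p)$, with $f(\varnothing,p)=0$. Let $f(u\mid S)=f(S\cup\{u\})-f(S)$. Let $\mathtt{opt}=\{o_1,\dots,o_k\}$ be an optimal solution, listed in arrival order, of value $\mathrm{OPT}>0$. (If fewer than $k$ centers arrive, we keep them all.) Partition $P$ into sets $\mathtt{zone}(o_i)$ according to a nearest optimal center.

A *layer* is a pair $(p,t)\in P\times(0,\infty)$, and $u$ *covers* it if $f(u,p)\ge t$. With Lebesgue measure in $t$, the value $f(S)$ is the measure of the layers covered by $S$.

**Estimating the optimum.** Let $\epsilon\le1/2$. We may assume that the algorithm knows a number $\Lambda\in[\mathrm{OPT},4\,\mathrm{OPT}]$, by the following device of [BMKK14]. Let $\Delta$ be the largest singleton value so far, and maintain one copy of the algorithm for each power of two in $[\Delta,2k\Delta/\epsilon]$. The copy for the power in $[\mathrm{OPT},2\,\mathrm{OPT})$ is alive at the end. It misses only centers of value below $\epsilon\,\mathrm{OPT}/k$, so the optimum of its stream is at least $(1-\epsilon)\mathrm{OPT}$. The memory grows by a factor $O(\log(k/\epsilon))$.

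## 4 Overview of proof

**Recap: standard analysis.** Suppose that for each $o_i$ we hold a substitute whose marginal gain over the earlier substitutes is at least that of $o_i$. The set $S$ of substitutes then satisfies $f(S)\ge\sum_if(o_i\mid S)\ge\mathrm{OPT}-f(S)$.

**Leverage beyond $1/2$.** A substitute that shares nearby points with $o_i$ gives the other points of $\mathtt{zone}(o_i)$ an $\eta_\phi$ fraction of their optimal service. If we knew this guaranteed service in advance, we could leave it out of all marginal gains and lose only half of the rest. In the metric model we can locate future zones by sampling, which gives $(1+\eta_\phi)/2$. In the row model we cannot, so early choices may be spent on service that later comes for free.

**What the rows reveal.** If two centers are equally far from an optimal center $o$, their distances to $p$ differ by at most $2d(p,o)$. When look-alike centers disagree widely about $p$, we learn that no optimal center is very close to $p$. When they agree, every one of them serves $p$ well. This tradeoff produces the term $X+2\min X$.

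**Proof outline.** Section A.1 describes the tradeoff for a single point and turns it into a potential. Sections A.2–A.4 use Ramsey's theorem to find substitutes that match each discarded center in this potential. Section A.5 treats the metric model, and Section B proves Theorem 4 with an explicit potential.

**Hardness of approximation.** In Section C, a random point is at distance $X$ from the planted solution, which therefore serves a fraction $a_t$ of the points above level $t$. The algorithm serves half of these through its look-alike centers. The triangle inequality guarantees a fraction $b_t$, of which only a share $b_t/(2a_t)$ was not already served.

## A Optimal approximation ratios

This section proves the algorithmic half of Theorem 2. Put $\alpha=(1+\kappa_\phi)/2$, $\tau=\epsilon\Lambda/k^2$ and $m_0=\lceil k^2/\epsilon\rceil$, so that $\Lambda/m_0\le\tau$.

### A.1 Preliminary tools

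A *schedule* consists of phases $j=1,\dots,J$ with radii $R_j\ge0$ and probabilities $h_j$, where $0<h_j<1$ for $j<J$ and $h_J=1$. Phase $j$ is a *hit* with probability $h_j$ and a *stop* with probability $h_j$, and all these events are independent. Let $T$ be the first stop, let $\rho=\min_jR_j$, and set
$$D=\min_{j\le T}\bigl(R_j+2\rho\cdot\mathbb 1\{j\text{ is not a hit}\}\bigr).$$
The variables $R_T$ and $D$ model a point's distances to the optimum and to the algorithm's solution.

**Lemma 5.**

(a) *Every schedule satisfies $\mathbb E\phi(D)\ge\alpha\,\mathbb E\phi(R_T)$.*

(b) *For every $X$ and $\epsilon>0$, there is a schedule with $R_1\ge\dots\ge R_J>0$ such that $R_T$ is distributed as $X$ and $\mathbb E\phi(D)\le\bigl(\frac{1+\kappa(X)}2+\epsilon\bigr)\mathbb E\phi(X)$.*

*Proof.* (a) If $\rho=0$, then $D\le R_T$ and we are done. We may also assume $\mathbb E\phi(R_T)>0$. Let $X=R_T$, so that $\min X=\rho$, and fix $t$ with $a_t>0$. Call phase $j$ *near* if $\phi(R_j)>t$ and *safe* if $\phi(R_j+2\rho)>t$. Then $a_t=\Pr[T\text{ is near}]$ and $b_t=\Pr[T\text{ is safe}]$. Moreover, $\phi(D)>t$ exactly when some phase $j\le T$ is safe or is a near hit.

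Condition on which of the non-near phases are stops. Let $j^*$ be the first phase that is safe or is a non-near stop, with $j^*=J+1$ if there is none. Let $1=q_0\ge q_1\ge\dots\ge q_s=q$ be the partial products of $1-h_j$ over the near phases before $j^*$. The probability that one of these phases is reached and hit is
$$\sum_iq_{i-1}(q_{i-1}-q_i)=\frac{1-q^2}2+\frac12\sum_i(q_{i-1}-q_i)^2.\tag{1}$$
Fix $c\in[0,1]$ and consider two cases.

- If $j^*$ is not safe, then $T$ is near with probability $1-q$ and is never safe. Here (1) is at least $\frac{1-c^2}2(1-q)$.
- If $j^*$ is safe, it is reached without a near hit with probability $q^2$. Hence $\phi(D)>t$ with probability at least $\frac{1+q^2}2\ge\frac{1-c^2}2+cq$, while $T$ is safe with probability at most $q$.

Removing the conditioning gives $\Pr[\phi(D)>t]\ge\frac{1-c^2}2a_t+cb_t$. Taking $c=b_t/a_t$ gives $\frac12(a_t+b_t^2/a_t)$, and integrating over $t$ proves (a).

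(b) List the values of $X$ in non-increasing order, repeating them so that their probabilities are split into pieces $w_j\le\delta$. Set $h_j=w_j/(w_j+\dots+w_J)$, so that $R_T$ is distributed as $X$. The near phases form a suffix, which is reached with probability $a_t$. Given that it is reached, we have $q=b_t/a_t$ and $q_{i-1}-q_i\le\delta/a_t$. By (1), $\Pr[\phi(D)>t]\le\frac12(a_t+b_t^2/a_t+\delta)$. This probability is zero if $a_t=0$. Integrate over $t\le\phi(0)$ and take $\delta$ small. □

For a bounded random variable $\xi\ge0$ and a number $r\ge0$, define
$$\Psi(\xi,r):=\inf\ \mathbb E\bigl[\max\{\xi,\phi(D)\}-\alpha\phi(R_T)\bigr].$$
The infimum is over schedules that are independent of $\xi$ and have all radii at least $r$. We think of $\xi$ as a point's current service, and of $r$ as a lower bound on its distance to $\mathtt{opt}$.

**Lemma 6.**

(a) *$\Psi(0,0)\ge0$, and $\Psi$ is non-decreasing in $r$.*

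(b) *If $\xi\le\xi'$, then $0\le\Psi(\xi',r)-\Psi(\xi,r)\le\mathbb E\xi'-\mathbb E\xi$.*

(c) *Suppose that $x\ge r$ and that $\xi\ge\phi(x+2r)$ always. Let $\xi'=\max\{\xi,B\phi(x)\}$, where $B$ is an independent Bernoulli variable of mean $h\in(0,1)$. Then*
$$\frac{\Psi(\xi',r)-\Psi(\xi,r)}h\ge(\alpha-h)\phi(x)+\Psi(\xi,r)-\mathbb E\xi .$$

*Proof.* Parts (a) and (b) follow from Lemma 5(a) and the definition.

For (c), take a schedule with radii at least $r$, and prepend a phase of radius $x$ and probability $h$ whose hit indicator is $B$. If the new phase is not a hit, its service is at most $\phi(x+2r)\le\xi$. If it lowers the minimum radius to $x$, a later non-hit phase has service $\phi(R_j+2x)\le\phi(x+2r)\le\xi$. So after taking the maximum with $\xi$, the service is at most $\xi'$ if the new phase is a stop. Otherwise it is at most $\max\{\xi',\phi(D)\}$, where $D$ belongs to the original schedule. Taking the infimum gives
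$$\Psi(\xi,r)\le h\bigl(\mathbb E\xi'-\alpha\phi(x)\bigr)+(1-h)\Psi(\xi',r).$$
Rearrange, and use $\mathbb E\xi'\le\mathbb E\xi+h\phi(x)$ and $\Psi(\xi',r)\ge\Psi(\xi,r)$. □

The next lemma accounts for service that a substitute does not share with the others.

**Lemma 7.** *For each $i\in[k]$, take a set $L_i$ of centers and a sequence of at least $m_0$ centers, called substitutes. Suppose that each substitute has marginal gain at least $\pi_i-\tau$ over $L_i$ and the substitutes before it. Let $\hat f_i(w,p)=\min\{f(w,p),f(L_i,p)\}$. If $w_i$ is drawn uniformly from the $i$-th sequence, independently for each $i$, then*
$$\mathbb Ef(\{w_1,\dots,w_k\})\ge\mathbb E\sum_p\max_i\hat f_i(w_i,p)+\sum_i\pi_i-2k\tau .$$

*Proof.* Call a layer *private* to a substitute if that substitute covers it but $L_i$ and the earlier substitutes do not. Within one sequence, the private sets are disjoint and have measure at least $\pi_i-\tau$. The centers $w_j$ with $j\ne i$ cover measure at most $\Lambda$. In expectation they therefore cover at most $\Lambda/m_0\le\tau$ of the private set of $w_i$. The parts that remain are disjoint for different $i$. They also avoid every layer covered by both $w_j$ and $L_j$, for every $j$. □

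We will compare a uniform draw with independent coins, using the following fact.

**Fact 8.** *A uniformly chosen one of $m$ non-negative numbers stochastically dominates the maximum of a subset that contains each number independently with probability $1/m$.*

Indeed, any $s$ of the numbers are all missed with probability $1-s/m$ in the first case and $(1-1/m)^s$ in the second.

### A.2 The algorithm for the row model

A *state* assigns to each point $p$ a number $r_p$ and the distribution of a random variable $\xi_p$. No coins are actually tossed. Let $m_s=(k+2)^sm_0$ and $M=m_{m_0}$. A *plan* consists of:

- a number $m\in\{m_s:0\le s<m_0\}$;
- sets $A_1,\dots,A_k\subseteq[(k+1)m]$, each of size $m$;
- a nonempty set $C\subseteq[(k+1)m]$.

A plan acts on a state and a sequence of centers $u_1,\dots,u_M$. The first $(k+1)m$ entries are the *landmarks*, and the next $m$ are the *substitutes*. Define
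$$\ell_p=\max_j\min_{a\in A_j}d(u_a,p),\qquad c_p=\max_{a\in C}d(u_a,p).$$
The state is updated in two steps.

1. For every $p$, set $\xi_p\leftarrow\max\{\xi_p,\phi(c_p)\}$ and $r_p\leftarrow\max\{r_p,(c_p-\ell_p)/2\}$.
2. For each substitute $w$ in turn, take a fresh Bernoulli variable $B$ of mean $1/m$. For every $p$, set $\xi_p\leftarrow\max\{\xi_p,\,B\phi(\max\{d(w,p),\ell_p\})\}$. The *score* of $w$ is $m$ times the resulting increase of $\sum_p\Psi(\xi_p,r_p)$.

Given a state, consider the following *statistics* of a tuple $(w_1,\dots,w_s)$ with $s\le M+1$.

- **(S1)** The marginal gain $f(w_s\mid\{w_1,\dots,w_{s-1}\})$.
- **(S2)** The common service $I(w_1,\dots,w_s)=\sum_p\min_af(w_a,p)$.
- **(S3)** For each plan with $(k+1)m<s\le(k+2)m$, the score of $w_s$ in a sequence that begins with $w_1,\dots,w_s$.

All statistics lie in $[0,\Lambda]$, by Lemma 6(b) in the case of (S3). A sequence of $M+1$ centers is *homogeneous* if each statistic varies by at most $\tau$ over its subsequences of the relevant length.

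The algorithm grows a tree with levels $1,\dots,k$. Each node has a fixed state and a list of centers, and it sees the centers that arrive after its creation. The root has $\xi_p=r_p=0$.

- A node appends an arriving center to its list, unless some subsequence of the list followed by this center is homogeneous.
- A node of level less than $k$ has one child for each plan and each sequence of $M$ listed centers, with repetitions allowed. The child is created as soon as these centers are listed, and it receives the updated state.

At the end, the algorithm outputs the best set of at most $k$ listed centers.

To bound the memory, we use Ramsey's theorem [Ram30]: for all $s,c,M'$ and all large enough $N$, every $c$-coloring of the $s$-subsets of $[N]$ is constant on the $s$-subsets of some set of size $M'$. Apply it once per statistic, coloring by $\lfloor\text{statistic}/\tau\rfloor$. Every sufficiently long sequence then has a homogeneous subsequence. No list has one, so the lengths of the lists and the size of the tree are bounded in terms of $k$ and $\epsilon$.

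### A.3 A good path in the tree

We now choose a path from the root, using knowledge of $\mathtt{opt}$. Suppose that the node chosen at level $i$ sees $o_i$. Once it has processed $o_i$, there is a homogeneous sequence $(u_1,\dots,u_M,o_i)$ whose first $M$ entries are listed. This holds by definition if $o_i$ was rejected, and otherwise we take every $u_a$ equal to $o_i$. Choose the plan as follows.

- The numbers $f(o_i\mid\{u_1,\dots,u_{m_s}\})$, for $s=0,\dots,m_0$, are non-increasing and lie in $[0,\Lambda]$. Hence we can choose $m$ so that
$$\pi_i:=f(o_i\mid\{u_1,\dots,u_{(k+2)m}\})\ge f(o_i\mid\{u_1,\dots,u_m\})-\tau .$$
- For each $j\in[k]$, let $A_j$ be the positions of the $m$ landmarks farthest from $o_j$.
- Choose $s\in[m]$ with $I(u_1,\dots,u_s)-I(u_1,\dots,u_{s+1})\le\Lambda/m\le\tau$. Let $C$ consist of any $s$ landmark positions outside $\bigcup_jA_j$.

If $i<k$, the corresponding child exists before $o_{i+1}$ arrives, and we move to it. At level $k$ we perform the update for the analysis only. Let $V_p$ be the final value of $\mathbb E\xi_p$. For $p\in\mathtt{zone}(o_i)$, let $x_p=\max\{d(o_i,p),\ell_p\}$, with $\ell_p$ taken from level $i$.

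**Lemma 9.** *The following hold on this path.*

(a) *At all times, $r_p\le d(\mathtt{opt},p)$.*

(b) *$\sum_p\phi(x_p)\ge\mathrm{OPT}-\sum_i\pi_i-2k^2\tau$.*

(c) *The output has value at least $\sum_pV_p+\sum_i\pi_i-5k\tau$.*

*Proof.* (a) Let $p\in\mathtt{zone}(o_j)$, and fix any level. For $a\in A_j$ and $a'\in C$, the choice of $A_j$ gives
$$d(u_{a'},p)\le d(u_{a'},o_j)+d(o_j,p)\le d(u_a,o_j)+d(o_j,p)\le d(u_a,p)+2d(o_j,p).$$
Hence $c_p\le\ell_p+2d(\mathtt{opt},p)$.

(b) At level $i$, the sum $\sum_p(f(o_i,p)-\phi(\ell_p))^+$ is the measure of the layers that are covered by $o_i$ and missed by at least one of the sets $\{u_a:a\in A_j\}$. By homogeneity of (S1) and the choice of $m$, each such set misses measure at most $\pi_i+2\tau$. All $k$ sets miss a common part of measure $\pi_i$. The union thus has measure at most $\pi_i+2k\tau$. Sum over $i$.

(c) By (S1), each substitute at level $i$ has marginal gain at least $\pi_i-\tau$ over its predecessors. So Lemma 7 applies, with $L_i$ the set of landmarks. Both $\phi(c_p)$ and $\phi(\ell_p)$ are at most $f(L_i,p)$, and therefore every substitute $w$ satisfies
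$$\max\bigl\{\phi(c_p),\ \min\{f(w,p),\phi(\ell_p)\}\bigr\}\le\hat f_i(w,p)+(\phi(c_p)-f(w,p))^+ .$$
The sum of the last term over $p$ is the decrease of $I$ when $w$ is appended to $(u_a)_{a\in C}$. By (S2) and the choice of $|C|$, it is at most $3\tau$. Fact 8 now gives $\sum_pV_p\le\mathbb E\sum_p\max_i\hat f_i(w_i,p)+3k\tau$. Combine this with Lemma 7. □

### A.4 Putting everything together

Let $G_p$ be the total increase of $\Psi(\xi_p,r_p)$ in all executions of Step 2 on the path. Fix any moment. By Lemma 6(a) and (b), the part of $G_p$ gained so far is at most $\Psi(\xi_p,r_p)$, and the part still to come is at most $V_p-\mathbb E\xi_p$. Hence at all times
$$\Psi(\xi_p,r_p)-\mathbb E\xi_p\ge G_p-V_p.\tag{2}$$

Consider a substitute $w$ at level $i$. By (S3), its score is at least the score that $o_i$ would have in its place, minus $\tau$. Every point contributes non-negatively to the latter score. For $p\in\mathtt{zone}(o_i)$, Lemma 9(a) gives $x_p\ge r_p$, and Step 1 gives $\xi_p\ge\phi(c_p)\ge\phi(x_p+2r_p)$. Applying Lemma 6(c) with $h=1/m\le\epsilon$, and then (2), we obtain
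$$\operatorname{score}(w)\ge\sum_{p\in\mathtt{zone}(o_i)}\bigl((\alpha-\epsilon)\phi(x_p)+G_p-V_p\bigr)-\tau .$$
Average over the substitutes at level $i$, and sum over $i$. The left side becomes $\sum_pG_p$, which cancels. Thus
$$\sum_pV_p\ge(\alpha-\epsilon)\sum_p\phi(x_p)-k\tau .$$
By Lemma 9(b) and (c), the output has value at least $(\alpha-\epsilon)\mathrm{OPT}-8k^2\tau\ge(\alpha-33\epsilon)\mathrm{OPT}$. Rescaling $\epsilon$ gives the claimed ratio in the row model. □

### A.5 The metric model

Write $\eta=\eta_\phi$. The distances within $P$ let us predict part of the service of a center that has not yet arrived.

**Lemma 10.** *Let $v\in\mathbb R_{\ge0}^P$ have sum at most $K\tau$, with $K\ge1$, and let $\delta\le1/2$. From $v$ and the distances within $P$, we can draw a list of $O(K^2\log(1/\delta))$ vectors with the following property. For each fixed center $o$, with probability at least $1-\delta$, the list contains a vector $z\le\min\{v,f(o,\cdot)\}$ such that*
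$$\sum_p\bigl(\min\{v_p,\eta f(o,p)\}-z_p\bigr)^+\le2\tau .$$

*Proof.* If $v$ has sum at most $\tau$, use $z=0$. Otherwise, let $R$ be the smallest radius for which the closed ball around $o$ has $v$-weight above $\tau$. Sample $\lceil K\ln(1/\delta)\rceil$ points in proportion to $v$. With probability at least $1-\delta$, some sample $q$ lies in this ball.

Put $z^{q,R}_p=\min\{v_p,\phi(d(p,q)+R)\}$, which is at most $f(o,p)$. If $d(p,o)\ge R$, then $d(p,q)+R\le3d(p,o)$, so $z_p^{q,R}\ge\min\{v_p,\eta f(o,p)\}$. The other points have weight at most $\tau$.

It remains to discretize $R$. For each sample $q$, group all radii by $\lfloor\sum_pz^{q,R}_p/\tau\rfloor$, and list the pointwise infimum of each group. The vectors are monotone in $R$, so this loses at most another $\tau$. □

We describe the algorithm as if it received advice, and implement it by branching on each piece of advice. A branch keeps a set $L$ of centers, vectors $z^1,\dots,z^k$, and variables $\xi_p$, all initially empty or zero. Let $m=m_0$. For $i=1,\dots,k$, the branch makes *attempts* of the following form.

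1. Set $v_p=f(L,p)$ and draw a fresh list. For each $j\ge i$, the advice names the vector that Lemma 10 provides for $o_j$. Replace $z^j$ by its pointwise maximum with this vector. Raise each $\xi_p$ to at least $\max_jz^j_p$.
2. Repeat the following $m$ times. Let $\Gamma(w)=\sum_p\mathbb E(\min\{f(w,p),v_p\}-\xi_p)^+$. The advice gives $\lfloor\Gamma(o_i)/\tau\rfloor$ and $\lfloor f(o_i\mid L)/\tau\rfloor$. Starting with the current center, find the first $w$ in the stream that has these same two values and satisfies $f(w,\cdot)\ge z^i$. Add $w$ to $L$, and set $\xi_p\leftarrow\max\{\xi_p,B\min\{f(w,p),v_p\}\}$ for a fresh Bernoulli variable $B$ of mean $1/m$.
3. The advice says whether $f(o_i\mid L)$ fell by more than $\tau$ during Step 2. If it did, undo the changes that Step 2 made to $\xi$ and make another attempt. Otherwise the attempt is *successful*, and its $m$ centers are the substitutes for $o_i$.

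The output is the best set of at most $k$ stored centers.

With correct advice, $o_i$ passes every test, so the search for its substitutes never moves beyond it. There are at most $m$ attempts for each $i$, and we cut off any branch that needs more. Thus $|L|\le km^2$, and we can use Lemma 10 with $K=km^3$ and $\delta=\epsilon/(k^2m)$. The advice has $\mathrm{poly}(k/\epsilon)$ bits, and correct advice exists with probability at least $1-\epsilon$. Assume that it does.

Let $\pi_i$ be the value of $f(o_i\mid L)$ after the successful attempt for $i$. For $p\in\mathtt{zone}(o_i)$, let $s_p=\min\{f(o_i,p),v_p\}$, with $v$ taken from that attempt. Let $V_p$ be the final value of $\mathbb E\xi_p$. Step 3 gives
$$\sum_ps_p\ge\mathrm{OPT}-\sum_i\pi_i-k\tau.\tag{3}$$
Apply Lemma 7, with $L_i$ equal to $L$ at the start of the successful attempt. Every substitute $w$ for $o_i$ satisfies $z^i\le\hat f_i(w,\cdot)$. By Fact 8, the output therefore has value at least
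$$\sum_pV_p+\sum_i\pi_i-2k\tau.\tag{4}$$

Let $G$ be the total increase of $\sum_p\mathbb E\xi_p$ in Step 2 of the successful attempts. A substitute $w$ for $o_i$ contributes $\Gamma(w)/m\ge(\Gamma(o_i)-\tau)/m$. Hence
$$G\ge\sum_p(s_p-V_p)-k\tau.$$

For an upper bound, let $p\in\mathtt{zone}(o_j)$. For $i\le j$, let $e_{i,p}=(\min\{v_p,\eta f(o_j,p)\}-z^j_p)^+$, evaluated after Step 1 of the successful attempt for $i$. The layers of $p$ below $\eta s_p$ contribute at most $\sum_{i\le j}e_{i,p}$ to $G$. At the end we have $\xi_p\ge\eta s_p-e_{j,p}$, so the layers above $\eta s_p$ contribute at most $V_p-\eta s_p+e_{j,p}$. By Lemma 10,
$$G\le\sum_p(V_p-\eta s_p)+4k^2\tau.$$

The two bounds give $2\sum_pV_p\ge(1+\eta)\sum_ps_p-5k^2\tau$. Together with (3) and (4), this yields an expected ratio of $(1+\eta)/2-O(\epsilon)$. □

## B Beating 1/2 with near-linear memory

This section proves Theorem 4, with $\eta$ as in its statement. Put
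$$1/\theta=\lfloor(4\eta)^{-1/3}\rfloor\ge29,\qquad H=\frac1{2\theta},\qquad\mu=12\theta\le20\eta^{1/3}<\frac12,\qquad\beta=\frac12+(1-\mu)\frac{\eta^2}2 .$$
For a non-negative vector $y$ on the centers, let $|y|$ be its total mass, and let $Y(p,t)$ be the mass of the centers that cover $(p,t)$. Write
$$Y^\uparrow(p,t)=Y(p,t/\eta),\qquad Z=Y+HY^\uparrow,\qquad z=e^{-Z}.$$
Call a layer *low* if $t\le\eta f(\mathtt{opt},p)$, *high* if $t>f(\mathtt{opt},p)$, and *middle* otherwise. For the analysis, we use the concave function
$$W(y)=\int_{\rm low}(1-3z)+\int_{\rm middle}(1-z)+\frac12\int_{\rm high}(1-z).$$

### B.1 Rounding

**Lemma 11.** *Given $y$ with $|y|=k$, we can find in polynomial time a set $S$ of at most $k$ centers from its support with $f(S)\ge W(y)$.*

*Proof.* Repeatedly find a smallest ball, centered at a point of $P$, that contains at least $\theta$ of the remaining mass. Remove exactly $\theta$ of this mass as a *bundle*, splitting a center's mass if needed. Group the bundles into $k$ blocks of mass one. Draw one center from each block, independently and in proportion to mass.

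Fix a layer $(p,t)$, and let $a_b$ be the mass in bundle $b$ that covers it. The layer is missed with probability at most
$$\prod_b(1-a_b)\le\exp\Bigl(-Y-\tfrac12\sum_ba_b^2\Bigr).$$

Suppose that $Y\ge2\theta$, and let $r$ be the largest distance from $p$ to a center in the support that covers the layer. Bundles formed at radius at most $r$ contain at least $Y-\theta$ of the covering mass. Each such bundle with $a_b>0$ lies within distance $3r$ of $p$, so all its centers cover $(p,\eta t)$. There are thus at most $Y'/\theta$ of them, where $Y'=Y(p,\eta t)\ge Y$. By Cauchy–Schwarz,
$$\sum_ba_b^2\ge\frac{\theta(Y-\theta)^2}{Y'}\ge\frac{\theta^2Y}{2Y'}.$$
We have $e^{-x}\le1-x/2$ on $[0,1]$, and $Ye^{Y'-Y}/Y'\ge\min\{Y,1\}\ge2\theta$. The probability of a miss is therefore at most
$$e^{-Y}\Bigl(1-\frac{\theta^2Y}{8Y'}\Bigr)\le e^{-Y}-\frac{\theta^3}4e^{-Y'}\le e^{-Y}-\eta e^{-Y'}.$$
Integrate over all layers, substituting $t/\eta$ for $t$ in the last term. This gives
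$$\mathbb Ef(S)\ge\int\bigl(1-e^{-Y}\mathbb 1\{Y^\uparrow<2\theta\}\bigr).$$

If $Y^\uparrow<2\theta$, then $e^{-Y}\le3z$ and $e^{-Y}\le z+HY^\uparrow$. Use the first bound on low layers and the second on the other layers. The resulting error term is
$$H\int_{\text{not low}}Y^\uparrow\mathbb 1\{Y^\uparrow<2\theta\}=\eta H\int_{\rm high}Y\mathbb 1\{Y<2\theta\}\le2\eta H\int_{\rm high}(1-z).$$
Since $2\eta H\le1/2$, we obtain $\mathbb Ef(S)\ge W(y)$. The method of conditional expectations makes the choice deterministic. □

### B.2 A threshold algorithm

With $\bar z=\max\{z,\eta\}$, define
$$\psi(Z)=\frac{1-\mu}2\Bigl(1+\eta^2-\bar z-\frac{\eta^2}{\bar z}\Bigr)+\frac\mu2(1-z),\qquad\Phi(y)=\int\psi(Z).$$
The integral is a finite sum that can be computed from the stored rows. We have $\psi(0)=0$ and $\psi'=\frac{1-\mu}2(\bar z-\eta^2/\bar z)+\frac\mu2z$. This derivative is non-increasing and 1-Lipschitz in $Z$, and it lies between $\mu z/2$ and $z/2$. Consequently,
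$$\psi\le\frac{1-z}2,\qquad H\psi'\ge3z,\qquad1+\psi'-\psi=1-\beta+(1-\mu)\bar z+\mu z.\tag{5}$$
The low layers have measure $\eta\,\mathrm{OPT}$, so the first inequality gives
$$W(y)\ge\Phi(y)-\mathrm{OPT}/2.\tag{6}$$

Let $\delta=\epsilon/(1+H)^2$. A *run* with price $\lambda$ starts from $y=0$. When $u$ arrives, the run repeatedly adds $\delta$ to $y_u$, as long as $|y|<k/\epsilon$ and the addition increases $\Phi$ by at least $\lambda\delta$. Thus $\Phi(y)\ge\lambda|y|$. The run is *full* if it ends with $|y|\ge k/\epsilon$.

**Lemma 12.** *A run that is not full satisfies $W(y)\ge(\beta-\epsilon)\mathrm{OPT}+\lambda(|y|-k)$.*

*Proof.* By concavity of $\psi$, adding $\delta$ to any $y_{o_i}$ at the end increases $\Phi$ by less than $\lambda\delta$. Within $\mathtt{zone}(o_i)$, this addition increases $Z$ by $(1+H)\delta$ on low layers and by $\delta$ on middle layers. Summing over $i$ and using the Lipschitz bound gives
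$$\lambda k\ge\int_{\rm low}(1+H)\psi'+\int_{\rm middle}\psi'-\epsilon\,\mathrm{OPT}.$$
Together with (5), this yields
$$\begin{aligned}W(y)-\Phi(y)+\lambda k+\epsilon\,\mathrm{OPT}&\ge\int_{\rm low}(1+\psi'-\psi)+\int_{\rm middle}(1-z+\psi'-\psi)\\&\ge(1-\beta)\mathrm{OPT}+(1-\mu)\eta\cdot\eta\,\mathrm{OPT}=\beta\,\mathrm{OPT}.\end{aligned}$$
The lemma follows from $\Phi(y)\ge\lambda|y|$. □

*Proof of Theorem 4.* Perform the runs with prices $j\epsilon\Lambda/k$, for $j=0,\dots,\lceil2/\epsilon\rceil$, in parallel. Each stores $O(k/(\epsilon\delta))$ centers.

The first run is full. The last has $|y|<k$. Otherwise, scaling its vector to mass $k$ would give $\Phi\ge2\,\mathrm{OPT}$ by concavity, and (6) would contradict Lemma 11. Hence there are consecutive prices $\lambda'<\lambda$ whose vectors satisfy $|y|<k\le|y'|$. Choose $a$ so that $\bar y=(1-a)y+ay'$ has mass $k$.

Lemma 12 applies to $y$, and it applies to $y'$ unless that run is full. If it is full, then $a\le\epsilon$, and by (6) the inequality of Lemma 12 holds for $y'$ up to an extra loss of $2\,\mathrm{OPT}$. In both cases, concavity of $W$ gives
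$$W(\bar y)\ge(\beta-3\epsilon)\mathrm{OPT}-(\lambda-\lambda')k\ge(\beta-7\epsilon)\mathrm{OPT}.$$
Apply Lemma 11 to $\bar y$ and rescale $\epsilon$. Estimating $\Lambda$ contributes the logarithmic factor in the memory. □

## C Tight hardness

This section proves the lower bounds in Theorem 2. Fix $X$ and a small $\epsilon>0$, and take the schedule from Lemma 5(b). Write $\omega=\mathbb E\phi(X)$ and $\alpha_X=(1+\kappa(X))/2$.

**Choosing $k$.** For $x\in\mathbb R_{\ge0}^{J-1}$, let $F(x)$ be the value of $\mathbb E\phi(D)$ when the hit probability of each phase $j<J$ is changed to $1-(1-h_j)^{x_j}$. The stop probabilities are unchanged. Given $T$ and $t$, the probability that $\phi(D)>t$ is either $1$ or of the form $1-e^{-\langle c,x\rangle}$ with $c\ge0$. So $F$ is concave, non-decreasing and differentiable.

Let $g_j=\partial_jF(\mathbf 1)$ and $K=J/(\epsilon\omega)$. Set $k_j=\lfloor Kg_j\rfloor+1$ for $j<J$, set $k_J=1$, and let $k=\sum_jk_j$. For any $n_j\ge0$ with sum at most $k$, concavity gives
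$$F\bigl((n_j/k_j)_{j<J}\bigr)\le F(\mathbf 1)+\frac kK-\sum_{j<J}g_j\le F(\mathbf 1)+\frac JK\le(\alpha_X+2\epsilon)\omega.\tag{7}$$

**The instance.** The stream has $k$ rounds of $N$ centers each, so $n=kN$. Phase $j$ consists of $k_j$ consecutive rounds. Each center of phase $j$ has label $\mathrm{rad}(u)=R_j$, and it *marks* each point independently with probability $1-(1-h_j)^{1/k_j}$. In particular, the centers of the last round mark every point. One center in each round is *special*.

Let $\nu(p)$ be the first round whose special center marks $p$, and let $\mathrm{rad}(p)$ be that center's label. Call $u$ *adjacent* to $p$ if $u$ marks $p$ and arrives in round $\nu(p)$ or earlier. For distinct $a,b\in P\cup\mathcal U$, define
$$d(a,b)=\max\{\mathrm{rad}(a),\mathrm{rad}(b)\}+\begin{cases}0&\text{for an adjacent center and point,}\\2\rho&\text{for a non-adjacent center and point,}\\\rho&\text{for two centers or two points.}\end{cases}$$

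To verify the triangle inequality, let $\mathrm{rad}(a)\ge\mathrm{rad}(b)$, and let $c$ be a third element. The two maxima in $d(a,c)+d(c,b)$ sum to at least $\mathrm{rad}(a)+\rho$. This suffices if $a$ and $b$ are of the same kind. Otherwise, $c$ is of the same kind as one of them, which supplies another $\rho$.

The rows in round $i$ depend only on the marks and on the special centers of earlier rounds. Indeed, these data determine whether $\nu(p)<i$, and in that case they determine $\mathrm{rad}(p)$. If $\nu(p)\ge i$, then the maximum equals $\mathrm{rad}(u)$, and adjacency is the same as marking.

**Values.** Fix the special centers. Over the random marks, the phase containing round $\nu(p)$ is distributed as $T$. The special centers therefore give each point expected service at least $\omega$.

Let $S$ be a set of at most $k$ centers that contains no special center from the first $k-1$ rounds, and let $n_j$ be its number of centers in phase $j$. For a point $p$, declare phase $j<J$ a hit if one of these $n_j$ centers marks $p$, and declare phase $J$ a hit. These events are independent of each other and of $T$. A center of $S$ adjacent to $p$ is at distance $R_j$ for some hit phase $j\le T$. Every other center of $S$ is at distance at least $R_T+2\rho$. Hence $d(S,p)\ge D$, and (7) gives $\mathbb Ef(S,p)\le(\alpha_X+2\epsilon)\omega$.

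There are at most $N^k(n+1)^k$ choices of the special centers and $S$. By Hoeffding's inequality and a union bound, we can fix the marks on $|P|=O(\log n)$ points so that all these choices satisfy
$$\mathrm{OPT}\ge(1-\epsilon)\omega|P|,\qquad f(S)\le(\alpha_X+3\epsilon)\omega|P|.$$

**Memory.** Now choose the special centers uniformly and independently. Consider an algorithm that stores at most $\epsilon N/k=\epsilon n/k^2$ centers. Its stored set at the end of round $i$ is independent of the special center of that round, so it contains that center with probability at most $\epsilon/k$. For some choice of the special centers, its expected ratio is therefore at most
$$\frac{\alpha_X+3\epsilon}{1-\epsilon}+\epsilon .$$
Choosing $X$ with $\kappa(X)$ close to $\kappa_\phi$ proves the lower bound in the row model.

For the metric model, let $X$ be a constant $x$, so that $\kappa(X)=\phi(3x)/\phi(x)$. All distances between two points or two centers then equal $2x$ and reveal nothing, so the same argument applies. Choosing $x$ with $\phi(3x)/\phi(x)$ close to $\eta_\phi$ completes the proof of Theorem 2. □

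## D Omitted proofs

*Proof of Proposition 3.* Constant variables $X$ give $\kappa_\phi\le\eta_\phi$. For any $X$, we have $\int a_t\,dt=\mathbb E\phi(X)$ and $\int b_t\,dt\ge\mathbb E\phi(3X)\ge\eta_\phi\mathbb E\phi(X)$. Cauchy–Schwarz then gives $\kappa(X)\ge\eta_\phi^2$.

Fix $\eta\in(0,1)$. First let $\phi$ equal $1$ on $[0,1]$ and $\eta$ elsewhere, so that $\eta_\phi=\eta$. For every $X$, we have $a_t=b_t=1$ when $t<\eta$, and $\mathbb E\phi(X)\le1$. Thus $\kappa_\phi=\eta$.

Next let $\phi(x)=\eta^j$, where $j$ is the least non-negative integer with $x\le3^j$. Again $\eta_\phi=\eta$. Let $X$ take the values $1,3,\dots,3^J$ with $\Pr[X\le3^j]=\eta^{J-j}$. Then $\phi(X+2)=\eta\phi(X)$. For $t\in[\eta^{j+1},\eta^j)$ we have $a_t=\eta^{J-j}$, while $b_t=\eta a_t$ if $1\le j\le J$ and $b_t=0$ if $j=0$. For $t<\eta^{J+1}$ we have $a_t=b_t=1$. Hence
$$\kappa(X)=\frac{J(1-\eta)\eta^2+\eta}{(J+1)(1-\eta)+\eta},$$
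which tends to $\eta^2$ as $J\to\infty$.

Finally, let $\phi(x)=1/(1+x^c)$. Let $X$ equal $L$ with probability $w$ and $3L$ otherwise. Letting $L\to\infty$ gives
$$\kappa_\phi\le\frac{5^{-c}+(3^{-c}-5^{-c})w^2}{3^{-c}+(1-3^{-c})w}.$$
For $w=(3/5)^{c/2}$, the numerator is at most $2\cdot5^{-c}$ and the denominator is at least $w$, so $\kappa_\phi\le2\cdot15^{-c/2}$. For $c=1$ and $w=4/5$, the fraction equals $107/325$. □
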